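# Differentiability of DeGAS without Moment Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that DeGAS, the smoothed Gaussian-mixture semantics of Randone, Doz, Tribastone and Bortolussi, is differentiable in the program parameters. Every instruction acts on a mixture component in the same way: it moment-matches a polynomial image of a Gaussian restricted to a fixed open set. Smoothness then follows by differentiating under the integral sign, and the covariance is non-singular because a non-zero polynomial cannot vanish on an open set. No formula for Gaussian products, conditionals or truncations is used. The proof covers the whole language and gives derivatives of all orders. It also makes explicit a necessary condition on parameter values that the original statement leaves implicit.

## 1 Introduction

A probabilistic program describes a distribution, and usually contains parameters that have to be fitted. Gradient methods apply only if the distribution depends differentiably on those parameters. Branches, observations and point masses can all obstruct this.

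Randone et al. [11] address the problem with DeGAS. This semantics represents program states by Gaussian mixtures (GMs) and adds a little noise wherever an instruction would create a degenerate component. Their main result [11, Theorem 1] says that path probabilities and posterior densities are differentiable in the parameters. Its proof gives a separate analysis for each kind of instruction, based on explicit expressions for the updated moments.

*Does one need to compute these moments to know that they are differentiable?* We show that one does not. After a change of variable, each of them is obtained by integrating a polynomial against a Gaussian over a region that does not depend on the parameters. One elementary lemma handles such integrals, and a five-row table reduces all instructions to that lemma.

*Structure of the paper.* Earlier work is discussed in Section 2, and the language is recalled in Section 3. Section 4 states the theorem and explains the argument. Section 5 has closing remarks. The complete proof is in the Appendix.

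## 2 Related Work

The only earlier proof we know is that of [11, Appendix B.1], which builds on the SOGA semantics of [10]. It uses the following tools.

- Linear assignments are treated by block matrices and a Schur complement.
- Products are treated by Isserlis' theorem [4] and an argument by contradiction involving Gaussian conditional expectations.
- Equality observations use the moments of conditional Gaussians.
- Tests and the remaining observations use the truncated-moment formulas of Kan and Robotti [5].

We keep the induction along paths and the invariant of [11], and replace all these tools by Lemma 1. Two observations in [11] anticipate the lemma: a singular covariance forces an affine relation among the variables, and truncation to a set of positive measure preserves non-singularity. Our argument also avoids a step in their product case, where non-singularity of a matrix is inferred from that of two principal submatrices. That inference is not valid for general covariance matrices.

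The ingredients of our proof are classical. Integrals in exponential families are smooth [1, Chapter 2]. Positivity of moment matrices is proved by integrating squares of polynomials [9], and quantitative versions for truncated Gaussians appear in [2]. Moving a parameter from an indicator into a density is Rubinstein's "push out" method [12]. Working with unnormalised measures goes back to Kozen [8]. Our contribution is the common form of the DeGAS instructions, which lets these facts be applied once.

For semantics without moment matching, Khajwal, Ong and Wagner [7] smooth conditionals by sigmoids and justify differentiation by dominated convergence. Karwowski, Nielsen and Staton [6] present a program by a density and an output map, much as we present one instruction. Both restrict the language to ensure integrability. In DeGAS integrability is automatic, since the components are Gaussian again after every instruction.

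## 3 Syntax and Semantics

The definitions in this section are those of [11].

*Notation.* We write $\mathcal N(m,S)$ for the Gaussian with mean $m$ and covariance $S$, $\varphi$ for the standard normal density on $\mathbb R$, and $f_D$ for the density of $D$. The vector $x[x_i\to t]$ is $x$ with its $i$-th entry replaced by $t$, and $x\setminus x_i$ is $x$ with that entry removed. For a predicate $b$, $P_D(b)$ is its probability and $D_{|b}$ is the conditional distribution.

Let $\nu$ be a measure of finite mass $Z>0$ such that $\nu/Z$ has mean $m$ and covariance $S$. The *moment-matching operator* is
$$\mathcal T(\nu)=Z\,\mathcal N(m,S).$$
It fixes positive multiples of Gaussians. On an image or a truncation of a GM, it is applied to each component separately.

### 3.1 Syntax

Programs have variables $x=(x_1,\dots,x_n)$ and parameters $\Theta\in\mathbb R^s$. They are generated by
$$P::=\mathtt{skip}\mid x_i:=e\mid x_i\sim gm(\pi,\mu,\sigma)\mid \mathtt{if}\ b\ \{P\}\ \mathtt{else}\ \{P\}\mid\mathtt{observe}\ b\mid P;P .$$

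An expression $e$ is a product $x_jx_k$ or a linear expression $c_0+c_1x_1+\dots+c_nx_n$. A variable *occurs* in a linear expression unless its coefficient is the constant $0$. A predicate $b$ is *true*, *false*, or $x_i\bowtie c$ with ${\bowtie}\in\{<,\le,==,\ge,>\}$. Equality is allowed only in observations.

Each of $c,c_j,\pi_j,\mu_j,\sigma_j$ is a constant or a parameter. A value of $\Theta$ is *admissible* if every parameter lies in its declared interval and every random assignment satisfies $\pi_j,\sigma_j\ge0$ and $\sum_j\pi_j=1$.

### 3.2 Semantics

Fix $\epsilon>0$ and $\delta=\delta_\epsilon>0$. The semantics keeps track of a set $V$ of smoothed variables.

*Smoothing of predicates.* If $x_i\in V$, the operator $\mathcal B_\epsilon(\cdot,V)$ replaces
$$x_i>c,\qquad x_i\ge c,\qquad x_i\le c,\qquad x_i<c,\qquad x_i==c$$
respectively by
$$x_i-c>\delta,\quad x_i-c>-\delta,\quad x_i-c<\delta,\quad x_i-c<-\delta,\quad |x_i-c|<\delta .$$
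It leaves all other predicates unchanged.

*DeGAS.* The nodes on a path $\omega$ of the control-flow graph successively update a triple $(p,D,V)$, where $p$ is a weight and $D$ is a GM. Below, $x\sim D$ and $z\sim\mathcal N(0,1)$ are independent. Entries that are not mentioned stay the same.

- The entry node produces $(1,\mathcal N(0,I_n),\emptyset)$. The exit node and $\mathtt{skip}$ change nothing.
- At $x_i:=e$, if $e$ is linear and $x_i$ does not occur in it, $D$ becomes the law of $x[x_i\to e+\epsilon z]$. This includes constant $e$. Otherwise $D$ becomes $\mathcal T$ of the law of $x[x_i\to e]$. The variable $x_i$ joins $V$ if all variables occurring in $e$ are in $V$.
- At $x_i\sim gm(\pi,\mu,\sigma)$, put $\sigma'_j=\sigma_j$ if $\sigma_j\ne0$, and $\sigma'_j=\epsilon$ otherwise. Then $D$ becomes $\mathrm{Marg}_{x\setminus x_i}(D)\otimes\sum_j\pi_j\,\mathcal N(\mu_j,(\sigma'_j)^2)$. The variable $x_i$ joins $V$ if some $\sigma_j=0$.
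- At $\mathtt{observe}\ x_i==c$ with $x_i\notin V$, put $I=\int f_D(x[x_i\to c])\,d(x\setminus x_i)$. The new triple is $(pI,\ D^c\otimes\mathcal N(c,\epsilon^2),\ V\cup\{x_i\})$, where $D^c$ has density $f_D(x[x_i\to c])/I$ in the variables $x\setminus x_i$.
- At a test or any other observation with predicate $b$, let $b'$ be $\mathcal B_\epsilon(b,V)$, negated if $\omega$ takes the else branch. The new triple is $(p\,P_D(b'),\ \mathcal T(D_{|b'}),\ V)$.

Call a path *dead* if one of its predicates $b'$ is the constant *false*, and *live* otherwise. A dead path has weight $0$ for all $\Theta$, both here and in the exact (unsmoothed, unapproximated) semantics, and contributes nothing. A program is *valid* if some path has positive weight in the exact semantics. We need only the consequence that a valid program has a live path.

If $\omega$ produces $(p_\omega,D_\omega,V_\omega)$, then $\llbracket P\rrbracket^{\Delta,\epsilon}$ has total weight and posterior
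$$p'=\sum_{\omega\text{ live}}p_\omega,\qquad D'=\frac1{p'}\sum_{\omega\text{ live}}p_\omega D_\omega .$$

## 4 Properties of $\llbracket\cdot\rrbracket^{\Delta,\epsilon}$

*Differentiability.* The statement in [11] does not say which parameter domains are allowed. The next example shows that some condition is unavoidable.

**Example 1.** Consider the valid programs
$$P_1:\ x:=\theta x\quad(\theta\in\mathbb R),\qquad\qquad P_2:\ x\sim gm([1],[0],[\theta])\quad(\theta\ge0).$$
For $\theta\neq0$ both return $\mathcal N(0,\theta^2)$. Its density at the origin is unbounded as $\theta\to0$, so no convention at $\theta=0$ can make the density even continuous there.

**Definition 1.** A *scale parameter* is a parameter that appears, on some live path, as a standard deviation $\sigma_j$ or as the coefficient of $x_i$ in a linear assignment to $x_i$. An admissible value of $\Theta$ is *regular* if no scale parameter is zero.

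The proof in [11] uses this condition tacitly. It asserts that the covariances are differentiable and non-singular after every node, and this fails at any node where a scale parameter vanishes. In a linear assignment, $x_i$ becomes an affine function of the other variables. In a random assignment, a variance that tends to $0$ jumps to $\epsilon^2$. When the domains of the scale parameters exclude $0$, as with the domain $(0,+\infty)$ used for standard deviations in [11], all admissible values are regular.

We call a function of $\Theta$ *smooth* if it is the restriction of a $C^\infty$ function on an open subset of $\mathbb R^s$ containing the regular values. This accommodates boundary values such as $\pi_j=0$ and the constraint $\sum_j\pi_j=1$. A *smooth GM* has a fixed number of components, with smooth weights, smooth means and smooth positive definite covariances.

**Theorem 1** (cf. [11, Theorem 1]). *Let $P(\Theta)$ be any valid program, and let $\Theta$ range over its regular values.*

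1. *For each live path $\omega$, the set $V_\omega$ is constant, $p_\omega(\Theta)$ is positive and smooth, and $D_\omega(\Theta)$ is a smooth GM.*
2. *The total weight $p'(\Theta)$ is positive and smooth, and the posterior $D'(\Theta)$ is a smooth GM.*

*In particular, all path probabilities and the posterior density are infinitely differentiable in $\Theta$.*

The proof is in the Appendix, but two cases show the idea. Under the guard $x<\theta$, a Gaussian density $f$ has truncated moments
$$\int_{-\infty}^{\theta}x^kf(x)\,dx=\int_{-\infty}^{0}(\theta+t)^kf(\theta+t)\,dt .$$
On the right the region is fixed, so we can differentiate without evaluating the integral. After $x_i:=x_jx_k$, a singular covariance would give an affine relation between $x_jx_k$ and the variables $x\setminus x_i$ that holds on an open set. It would then be a polynomial identity, which is impossible.

*Convergence.* The second theorem of [11], on convergence to SOGA as $\epsilon\to0$, is a separate statement that we neither use nor reprove. We note that it needs a further hypothesis. Consider
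$$y:=x;\quad y:=y-x;\quad \mathtt{if}\ y\ge0\ \{y:=1\}\ \mathtt{else}\ \{y:=0\}.$$
SOGA adds no noise, so it reaches the test with $y=0$ and returns $y=1$. DeGAS reaches the test with $y\sim\mathcal N(0,\epsilon^2)$ and $V=\emptyset$. The consistency assumption of [11] concerns only variables in $V$ and is therefore vacuous, yet each branch has weight $1/2$ for every $\epsilon$.

## 5 Conclusions

The differentiability of DeGAS follows from one fact about polynomial images of truncated Gaussians. Closed formulas for the moments remain useful for running the semantics, but they are not needed to prove the theorem.

The proof also shows how the language can be extended, since any instruction that fits Lemma 1 preserves Theorem 1. For example, one may add moment-matched assignments $x_i:=e$ for any fixed polynomial $e$ of degree at least two, with no change to the argument.

## Appendix

## A Proofs

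Let $O\subseteq\mathbb R^s$ be the open set on which no scale parameter vanishes. It contains all regular values. Below, the coefficients of a *polynomial* are $C^\infty$ functions of $\Theta\in O$.

A *kernel* is a function $e^{-Q}$, where $Q$ is a polynomial of degree two whose quadratic part is positive definite for every $\Theta\in O$. If $m$ and $S$ are $C^\infty$ on $O$ and $S$ is positive definite, then the density of $\mathcal N(m,S)$ is a kernel.

We use the usual rule for differentiating under the integral sign [3, Theorem 2.27]. Suppose an integrand is $C^1$ in $\Theta$, and it and its first derivatives are bounded by an integrable function, locally uniformly in $\Theta$. Then its integral is $C^1$, and the derivatives may be taken inside.

### A.1 Polynomial images of truncated Gaussians

**Lemma 1.** *Let $g$ be a kernel on $\mathbb R^n$, and let $J$ be a non-empty open interval independent of $\Theta$. Let $h(x,z)$ be a polynomial that, for every $\Theta\in O$, is not an affine function of $x\setminus x_i$ alone. Let $\nu$ be the image of the measure*
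$$\mathbf 1_J(x_i)\,g(x)\,\varphi(z)\,dx\,dz\qquad\text{under}\qquad F(x,z)=x[x_i\to h(x,z)].$$
*Then $\mathcal T(\nu)=Z\,\mathcal N(m,S)$, where $Z,m,S$ are $C^\infty$ on $O$, $Z>0$, and $S$ is positive definite.*

*Proof.* Put $u=(x,z)$ and $U=\{u:x_i\in J\}$. The product $g(x)\varphi(z)=e^{-Q(u)}$ is a kernel on $\mathbb R^{n+1}$.

Let $q$ be a polynomial. On a compact subset of $O$, all coefficients are bounded and the quadratic part of $Q$ is at least $\lambda|u|^2$ for some $\lambda>0$. Hence $|qe^{-Q}|$ has an integrable bound $C(1+|u|)^de^{C|u|-\lambda|u|^2}$ there. Moreover,
$$\partial_\theta\big(qe^{-Q}\big)=(\partial_\theta q-q\,\partial_\theta Q)\,e^{-Q}$$
is again a polynomial times $e^{-Q}$. So $\int_Uqe^{-Q}du$ can be differentiated any number of times. It follows that
$$Z=\int_Ue^{-Q}du>0,\qquad m=\frac1Z\int_UFe^{-Q}du,\qquad S=\frac1Z\int_U(F-m)(F-m)^Te^{-Q}du$$
are $C^\infty$.

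Now fix $\Theta\in O$ and $a\in\mathbb R^n\setminus\{0\}$. Then
$$a^TSa=\frac1Z\int_Ur^2e^{-Q}du,\qquad\text{where}\quad r=a_ih+\sum_{k\ne i}a_kx_k-a^Tm .$$
The polynomial $r$ is non-zero. If $a_i\ne0$, this is the hypothesis on $h$, and if $a_i=0$, some other $a_k$ is non-zero. A non-zero polynomial cannot vanish identically on the non-empty open set $U$, so $a^TSa>0$. ∎

### A.2 Proof of Theorem 1

Fix a live path. The choice of rule and the update of $V$ depend on $\Theta$ only through the conditions $\sigma_j=0$. At regular values, such a condition holds exactly when $\sigma_j$ is the constant $0$. So at each node the set $V$ and the rule applied are the same for all regular $\Theta$, and each $\sigma'_j$ is a fixed non-zero constant or a scale parameter.

We show by induction that, after each node,
$$pD=\sum_kw_k\,\mathcal N(m_k,S_k)\qquad\text{for all regular }\Theta. \tag{$*$}$$
Here the sum is finite, $w_k,m_k,S_k$ are $C^\infty$ on $O$, and each $S_k$ is positive definite. At each regular value the $w_k$ are non-negative and not all zero.

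This holds at the entry node. The exit node, $\mathtt{skip}$ and conditioning on *true* change nothing. For any other node, take a summand of $(*)$ with weight $w$ and Gaussian density $f$. We claim that the node replaces it by $w\,\mathcal T(\nu)$, where $\nu$ is built as in Lemma 1 from the data below. A random assignment instead produces one summand $w\pi_j\mathcal T(\nu)$ for each $j$.

| | Node | $g(x)$ | $J$ | $h(x,z)$ |
|---|---|---|---|---|
| 1 | $x_i:=e$, with $e$ linear and $x_i$ not occurring in $e$ | $f(x)$ | $\mathbb R$ | $e+\epsilon z$ |
| 2 | any other $x_i:=e$ | $f(x)$ | $\mathbb R$ | $e$ |
| 3 | $x_i\sim gm(\pi,\mu,\sigma)$, component $j$ | $f(x)$ | $\mathbb R$ | $\mu_j+\sigma'_jz$ |
| 4 | conditioning on $b'$ | $f(x[x_i\to c+x_i])$ | $J_{b'}$ | $c+x_i$ |
| 5 | $\mathtt{observe}\ x_i==c$, with $x_i\notin V$ | $f(x[x_i\to c])\,\varphi(x_i)$ | $\mathbb R$ | $c+\epsilon x_i$ |

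In row 4, $J_{b'}$ is the open interval for which $b'$ agrees with $x_i-c\in J_{b'}$ up to a null set. It is $(-\delta,\delta)$ or a half-line with endpoint $0$ or $\pm\delta$, so it does not depend on $\Theta$.

*The table agrees with the semantics.* Rows 1–3 restate the assignment rules. In row 4, undoing the translation shows that $\nu$ has density $f\,\mathbf 1_{b'}$. In row 5, $\nu$ has density $f(x[x_i\to c])$ times the density of $\mathcal N(c,\epsilon^2)$ at $x_i$. These are the required updates, because the factors $P_D(b')$ and $I$ cancel in the product $pD$. The rules for rows 1, 3 and 5 do not call $\mathcal T$. In those rows $\nu$ is an affine image of a multiple of a Gaussian, so $\mathcal T(\nu)=\nu$.

*Lemma 1 applies.* The density $f$ is a kernel by induction. The translation in row 4 does not change its quadratic part. In row 5, fixing $x_i=c$ restricts the quadratic part to the other variables, where it is still positive definite, and $\varphi(x_i)$ adds $x_i^2/2$. So every $g$ is a kernel. Every $h$ contains $z$, $x_i$ or a product of two variables, with a coefficient that vanishes nowhere on $O$. So $h$ is never an affine function of $x\setminus x_i$ alone.

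By the lemma, the new means and covariances are $C^\infty$ and the new covariances are positive definite. The new weights $wZ$ or $w\pi_jZ$ are $C^\infty$. At regular values they are non-negative and not all zero, since $Z>0$, $\pi_j\geq0$ and $\sum_j\pi_j=1$. This completes the induction.

Taking total masses in $(*)$ at the exit node gives $p_\omega=\sum_kw_k$. This sum is $C^\infty$ on $O$ and positive at the regular values. Hence the weights $w_k/\sum_lw_l$ of $D_\omega$ are $C^\infty$ on an open set containing the regular values, which proves part 1.

Finally, a valid program has finitely many paths, at least one of them live. Therefore $p'D'=\sum_\omega p_\omega D_\omega$ also has the form $(*)$, and the same normalisation proves part 2. ∎
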